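# Exact Aggregation and Unlearning of Gibbs Probability Measures from Sampled Models: Optimal Rates and Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bermudez, Perlaza and Esnaola showed that a normalized log-linear combination of Gibbs probability measures is the Gibbs measure of the combined objective. From this identity they derived exact federated aggregation and exact unlearning, for a server that holds the Radon–Nikodym derivatives of the measures. Here the same exact conclusions are obtained when the server sees only sampled models, and the minimal number of input models per output model is determined. For objectives in a Hölder ball of smoothness $s$ in dimension $d$, there are three regimes. If $s>d$, the optimal rate is a supremum of ratios of relative entropies, for arbitrary real coefficients. If $d/2<s\le d$, it is finite exactly when the coefficients are positive with sum at most one, and it then equals a weighted maximum of likelihood ratios. If $s\le d/2$, it is infinite. One sequence of samplers attains the optimal rate at every input. Consequently, exact aggregation at a constant cost per model is possible if and only if $s>d/2$, whereas exact unlearning requires $s>d$.

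## I. Introduction

A Gibbs algorithm draws a model from the measure that minimizes an expected empirical risk plus a relative entropy penalty. Since the logarithm of its density is linear in the risk, such an algorithm can be updated one dataset at a time [3]. This structure was developed in [1], where normalized log-linear combinations of Gibbs measures are identified as Gibbs measures and are shown to include nesting as the case of unit coefficients. Suitable coefficients reproduce centralized training or remove a dataset exactly; see also [2].

These are operations on entire densities. A client, however, typically delivers models drawn from its algorithm. The present work shows that the identity of [1] can be realized from such draws alone, with no error in distribution and at a constant cost per output model. It also determines the best constant and the regularity that is necessary and sufficient for that constant to be finite.

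### A. Operations on Sampled Gibbs Measures

Several methods merge samples from local posteriors. Consensus Monte Carlo [4] is exact for Gaussian factors. Products of kernel estimates [5] are exact only in the limit of infinitely many samples. Monte Carlo fusion [6] is exact, but evaluates derivatives of the local log-densities. Exact simulation from samples alone is studied in the theory of Bernoulli factories [7], [8] and its extensions to dice, to several coins, and to powers of a distribution [9]–[11]. To the author's knowledge, these works do not give the cost per output for an infinite-dimensional class of continuous measures.

Theorem 1 gives this cost for every smoothness, dimension, and vector of coefficients, including the boundary cases $s=d/2$ and $s=d$. Its two halves are Theorem 2, which constructs the samplers, and Theorem 3, which bounds all exact samplers.

The proofs borrow several devices:

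- Randomized power series for coins come from [8].
- The comparison of experiments through Gaussian limits is due to Le Cam [12]. It underlies asymptotic equivalence [13] and sample amplification [14], where an error in total variation is allowed.
- Completing a dominated approximation by a residual is a technique of exact channel synthesis [15], [16]. The residual is sampled here by an adaptation of the recursion in [7].
- The relative entropy converse is the usual change of measure from Stein's lemma.

The contributions are the rate formulas, the two-scale construction that attains them, and a converse in which the input densities are perturbed at the locations of the outputs.

### B. Supervised Machine Learning

In [1], many choices of local regularization factors and coefficients yield the same centralized algorithm. Corollary 1 shows that these choices differ once the server works with samples. Some need only $s>d/2$, while the unit coefficients associated with nesting need $s>d$. Corollary 2 shows that unlearning, which uses a negative coefficient, has threshold $d$.

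### C. Organization of the Paper

Section II sets up the sampling model. Section III states the main results. Sections IV and V apply them to federated learning and unlearning, and Section VI concludes. The appendices contain the proofs.

## II. Preliminaries

### A. Notation

The set of models is $\mathcal M=[0,1]^d$. For $s>0$, put $\ell=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the largest supremum norm of the derivatives of $g$ of order at most $\ell$, plus the largest $(s-\ell)$-Hölder seminorm of those of order $\ell$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $\mathbf e_1,\dots,\mathbf e_K$ is the standard basis of $\mathbb R^K$.

### B. Gibbs Measures and Their Combinations

Let $Q,Q_1,\dots,Q_K$ be known reference measures whose Lebesgue densities have logarithms in $C^s$. The $(h_k,Q_k,\lambda_k)$-Gibbs probability measure $P_k$ is defined by $\mathrm dP_k/\mathrm dQ_k\propto\exp(-h_k/\lambda_k)$.

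Fix nonzero reals $\alpha_1,\dots,\alpha_K$. The case $K=1$, $\alpha_1=1$ is a known change of reference measure and is excluded throughout. The vector $\alpha$ is called *subconvex* if all its entries are positive and $\sum_k\alpha_k\le1$.

**Lemma 1** ([1, Sec. III-B]). *The probability measure $S$ with $\mathrm dS/\mathrm dQ\propto\prod_k(\mathrm dP_k/\mathrm dQ_k)^{\alpha_k}$ is the $(\sum_k\alpha_kh_k/\lambda_k,\,Q,\,1)$-Gibbs probability measure.*

Fix $B>0$. Let $\mathcal P$ be the set of tuples $p=(p_1,\dots,p_K)$ of Lebesgue densities of $P_1,\dots,P_K$ obtained when $\|h_k/\lambda_k\|_{C^s}<B$ for every $k$. It carries the supremum norm. Write $D(p\|p')=\sum_kD(P_k\|P_k')$. The measure in Lemma 1 is denoted by $S_p$, and its Lebesgue density is

$$
w_p=\frac{\kappa}{Z_p}\prod_{k=1}^Kp_k^{\alpha_k}.
$$

Here $\kappa$ is a known, positive, continuous probability density determined by $\alpha$ and the reference measures, and $Z_p$ is a normalizing constant.

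Three elementary facts are used below.

- **(F1)** The densities in $\mathcal P$ are uniformly bounded away from zero and bounded in $C^s$. In particular, $\mathcal P$ is equicontinuous and totally bounded.
- **(F2)** If $p\in\mathcal P$ and $u=(u_1,\dots,u_K)$ is small enough in $C^s$, then the tuple $p'_k\propto p_ke^{u_k}$ is in $\mathcal P$, and $w_{p'}\propto w_pe^{\langle\alpha,u\rangle}$.
- **(F3)** There are estimators $\hat p_n$, based on $n$ draws from each $P_k$ and taking finitely many values in $\mathcal P$, and numbers $\zeta_n\to0$, such that $\sup_p\mathbb P_p(\|\hat p_n-p\|_\infty>\zeta_n)\to0$. Histograms rounded to a finite net of $\mathcal P$ have this property.

### C. Exact Samplers

In each *round*, a server receives one independent draw from each of $P_1,\dots,P_K$. It knows $\mathcal P$ and $\alpha$ and has private randomness. It cannot evaluate the objectives or the densities.

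**Definition 1.** An *exact $T$-sampler* stops after an almost surely finite number $N_T$ of rounds and returns $Y\in\mathcal M^T$ with law $S_p^{\otimes T}$, for every $p\in\mathcal P$. The *optimal rate* $R^\star(p)$ is the infimum of the reals $r$ for which some sequence of exact $T$-samplers satisfies $\mathbb P_p(N_T\le rT)\to1$.

### D. Bernoulli Factories

A *$\theta$-coin* is a Bernoulli variable with mean $\theta$. A *sign* is a variable with values in $\{-1,1\}$. A factory reads independent input coins, may use private randomness, and produces an output with a prescribed law. Its *cost* is the number of inputs read. It is *fast* on a set of parameters if its cost has an exponential tail bound that is uniform on that set.

**Lemma 2** ([8, Theorem 2 and Proposition 21]). *If $I\subset(0,1)$ is a closed interval and $f:I\to(0,1)$ is real analytic, there is a factory, fast on $I$, that turns $\theta$-coins into an $f(\theta)$-coin.*

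Compositions of fast factories are fast, by a Chernoff bound [8, Proposition 12].

## III. Main Results

### A. The Optimal Rate

For $p\in\mathcal P$, define

$$
R_D(p)=\sup_{p'\in\mathcal P\setminus\{p\}}\frac{D(S_p\|S_{p'})}{\sum_kD(P_k\|P'_k)},
$$

$$
R_F(p)=\max_{y\in\mathcal M}\sum_{k=1}^K\alpha_k^2\frac{w_p(y)}{p_k(y)},
\qquad
R_C(p)=\max_{y\in\mathcal M}\max_k\ \alpha_k\frac{w_p(y)}{p_k(y)},
$$

and

$$
\rho(p)=
\begin{cases}
R_D(p)&\text{if } s>d,\\
R_C(p)&\text{if } d/2<s\le d\text{ and }\alpha\text{ is subconvex},\\
+\infty&\text{otherwise.}
\end{cases}
\tag{1}
$$

**Theorem 1.** *For every $p\in\mathcal P$, $R^\star(p)=\rho(p)$.*

*Proof.* Combine Theorems 2 and 3 below. ∎

The quantity $R_F$ is a ratio of Fisher informations. The next lemma uses it to locate the other two rates.

**Lemma 3.** *For every $p\in\mathcal P$,*

$$
R_F(p)\le R_D(p)\le e^{4B(1+\|\alpha\|_1)}R_F(p).
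$$

*If $\alpha$ is subconvex, then also $R_D(p)\le R_C(p)$.*

*Proof.* See Appendix A. ∎

For example, take uniform reference measures and let $B\to0$. The rate tends to $\sum_k\alpha_k^2$ in the first regime of (1), and to $\max_k\alpha_k$ in the second.

### B. Achievability

Definition 1 allows a sampler to be tuned to the input at which its cost is measured. Such tuning turns out to be unnecessary.

**Theorem 2.** *In each of the first two regimes of (1), there is one sequence of exact $T$-samplers such that $\mathbb P_p(N_T\le rT)\to1$ for all $p\in\mathcal P$ and all $r>\rho(p)$.*

*Proof.* See Appendix C, which relies on Appendix B. ∎

The thresholds have a simple origin. With order $T$ inputs, the server resolves cells of side about $T^{-1/d}$, which leaves a relative error of about $T^{-s/d}$ in each density. Exactness charges this error once per output, which leads to $s>d$. For subconvex coefficients, the server can cancel the first-order error by copying a fraction $\alpha_k$ of its outputs from client $k$. Only the squared error remains, which leads to $s>d/2$. The rate $R_C$ is the cost of having enough models to copy everywhere.

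### C. Converse

**Theorem 3.** *For every sequence of exact $T$-samplers, every $p\in\mathcal P$, and every $r\in(0,\rho(p))$,*

$$
\limsup_{T\to\infty}\mathbb P_p(N_T\le rT)<1 .
$$

*If $s\notin\{d/2,d\}$, this probability tends to zero.*

*Proof.* See Appendix D. ∎

The converse holds at every input. In particular, away from the boundary cases, the samplers of Theorem 2 satisfy $N_T/T\to\rho(p)$ in probability.

## IV. Gibbs Measures in Supervised Machine Learning

Consider $K\ge2$ clients with a common reference measure $Q$. Client $k$ has a dataset of size $n_k$, empirical risk $\mathsf L_k$, and regularization factor $\lambda_k>0$, with $\|\mathsf L_k/\lambda_k\|_{C^s}<B$. The pooled dataset has size $n_0=\sum_kn_k$ and empirical risk $\mathsf L_0=\sum_kn_k\mathsf L_k/n_0$. Centralized training with factor $\lambda_0>0$ yields the $(\mathsf L_0,Q,\lambda_0)$-Gibbs measure.

**Corollary 1.** *Let $\alpha_k=n_k\lambda_k/(n_0\lambda_0)$. An exact sampler then returns independent models with exactly the centralized law. The optimal rate is given by (1). It is finite if and only if*

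$$
s>d,\qquad\text{or}\qquad s>d/2\ \text{ and }\ \sum_kn_k\lambda_k\le n_0\lambda_0 .
$$

*Proof.* Since $\sum_k\alpha_k\mathsf L_k/\lambda_k=\mathsf L_0/\lambda_0$, Lemma 1 and Theorem 1 apply. ∎

If every client uses $\lambda_k=\lambda_0$, then for all $s>d/2$ the rate is at most

$$
\max_k\frac{n_k}{n_0}\left\|\frac{\mathrm dS_p}{\mathrm dP_k}\right\|_\infty .
$$

If the local measures also coincide and the datasets have equal sizes, Lemma 3 shows that the rate is $1/K$. This amounts to one uploaded model per centralized model. In contrast, the choice $\alpha_k=1$, which [1, Sec. III-C] identifies with nesting, has infinite rate for all $s\le d$.

## V. Exact Machine Unlearning

### A. Unlearning from Sampled Models

Suppose that client $j$ requests the deletion of its dataset. The server receives draws from the centralized algorithm and from the algorithm of client $j$, whose scaled objectives have $C^s$ norm below $B$. The retained data have empirical risk $\mathsf L_{-j}=(n_0\mathsf L_0-n_j\mathsf L_j)/(n_0-n_j)$.

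**Corollary 2.** *Fix $\lambda>0$ and combine these two algorithms with coefficients*

$$
\alpha=\frac{(n_0\lambda_0,\,-n_j\lambda_j)}{(n_0-n_j)\lambda}.
$$

*An exact sampler then returns independent models from the $(\mathsf L_{-j},Q,\lambda)$-Gibbs measure. The optimal rate is $R_D(p)<\infty$ if $s>d$, and is infinite otherwise.*

*Proof.* The combined objective in Lemma 1 is $\mathsf L_{-j}/\lambda$, and $\alpha$ is not subconvex. ∎

### B. Discussion

In both corollaries the server accesses no data point and evaluates no loss. The lower bounds concern servers that are exact on all of $\mathcal P$. A server that knows a parametric form of the loss, or that can evaluate it, may do better. The output law is exact for every $T$, but the rates are asymptotic in $T$ and count samples rather than computation.

## VI. Conclusion

Normalized log-linear combinations of Gibbs measures can be realized exactly from sampled models, at the optimal rate (1). The aggregation and unlearning guarantees of [1] therefore remain available without access to densities, at a constant cost per model. This holds precisely above smoothness $d/2$ for subconvex coefficients, and above smoothness $d$ for all others.

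## Appendix A: Proof of Lemma 3

Let $u_k=\log(p'_k/p_k)$, so that $|u_k|\le4B$, and let $\Psi(x)=e^x-1-x$. Then $D(P_k\|P'_k)=\int\Psi(u_k)p_k$. Since $\log x\le x-1$,

$$
D(S_p\|S_{p'})=\log\int e^{\langle\alpha,u\rangle}w_p-\int\langle\alpha,u\rangle w_p\le\int\Psi(\langle\alpha,u\rangle)\,w_p .
$$

The Cauchy–Schwarz inequality gives $w_p\langle\alpha,u\rangle^2\le R_F(p)\sum_kp_ku_k^2$. Together with $x^2e^{-|x|}\le2\Psi(x)\le x^2e^{|x|}$, this proves the upper bound on $R_D$ in terms of $R_F$.

If $\alpha$ is subconvex, the convexity of $\Psi$ and $\Psi(0)=0$ give $\Psi(\langle\alpha,u\rangle)\le\sum_k\alpha_k\Psi(u_k)$. Hence $R_D\le R_C$.

For the lower bound, fix an interior point $y_0$ and a smooth nonzero function $\varphi$ supported near $y_0$. Apply (F2) with $u_k=t\alpha_k\varphi/p_k(y_0)$. As $t\to0$, the ratio of relative entropies tends to

$$
\frac{\big(\sum_k\alpha_k^2/p_k(y_0)\big)^2\operatorname{Var}_{S_p}(\varphi)}{\sum_k\alpha_k^2\operatorname{Var}_{P_k}(\varphi)/p_k(y_0)^2}.
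$$

As the support shrinks, $(\int|\varphi|)^2=o(\int\varphi^2)$, so this expression tends to $\sum_k\alpha_k^2w_p(y_0)/p_k(y_0)$. Taking the supremum over $y_0$ gives $R_F\le R_D$. ∎

## Appendix B: Local Bernoulli Factories

**Lemma 4.** *For every $A\ge1$, there is a factory that turns signs of mean $z$ into a sign of mean $Az$, for $z$ in a neighborhood of zero. It is fast there, and its expected cost is at most $CA^2$, where $C$ is an absolute constant.*

*Proof.* Let $b=\lceil A\rceil$. Add input signs until the sum reaches $\pm b$. By the gambler's ruin formulas, the final sign has mean $z'=\tanh(b\operatorname{artanh}z)$ and the expected duration is at most $b^2$. This factory is fast.

Now $Az=G(z')$, where $G(x)=A\tanh(b^{-1}\operatorname{artanh}x)$. On the complex disc $|x|\le1/2$, one has $|G(x)|\le b\tan(0.55/b)<1$. Hence $G(x)=\sum_{i\ge1}g_ix^i$ with $|g_i|\le2^i$.

For $|z'|\le1/8$, Lemma 2 turns signs of mean $z'$ into signs of mean $4z'$ at an expected cost bounded by an absolute constant. Draw $i\ge1$ with probability $2^{-i}$. Multiply $i$ independent signs of mean $4z'$ and one auxiliary sign of mean $2^{-i}g_i$. The product has mean $G(z')$. ∎

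In the next two lemmas, one input is a vector of $J$ independent coins with means $\theta=(\theta_1,\dots,\theta_J)$, and $\theta^\circ\in(0,1)^J$.

**Lemma 5.** *Let $f$ be real analytic near $\theta^\circ$, with $f(\theta^\circ)=1/2$. On some neighborhood of $\theta^\circ$, a fast factory produces an $f(\theta)$-coin at expected cost at most*

$$
C_J\big(1+|\nabla f(\theta^\circ)|^2+\|\nabla^2f(\theta^\circ)\|\big),
$$

*where $C_J$ depends only on $J$.*

*Proof.* A $\theta_j$-coin $\xi$ yields a sign with conditional mean $\xi-\theta_j^\circ$, and hence with mean $z_j=\theta_j-\theta_j^\circ$. Expand $2f-1=\sum_{|\nu|\ge1}c_\nu z^\nu$.

Choose $A$ equal to a multiple, depending only on $J$, of $1+|\nabla f(\theta^\circ)|+\|\nabla^2f(\theta^\circ)\|^{1/2}$, and choose $A'\ge1$ large, so that

$$
\sum_{1\le|\nu|\le2}|c_\nu|A^{-|\nu|}\le\tfrac12,
\qquad
\sum_{|\nu|\ge3}2^{|\nu|}|c_\nu|(A')^{2-|\nu|}\le\tfrac12 .
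$$

Put $A_\nu=A$ if $|\nu|\le2$, and $A_\nu=A'$ otherwise.

Select $\nu$ with probability $|c_\nu|A_\nu^{-|\nu|}$. Use Lemma 4 to produce $\nu_j$ independent signs of mean $A_\nu z_j$ for each $j$, and return their product times the sign of $c_\nu$. With the remaining probability, return a fair sign.

The output has mean $2f(\theta)-1$. The two displayed inequalities bound the expected cost by $C(A^2+1)$ and give $|\nu|$ an exponential tail. ∎

**Lemma 6.** *Let $f$ be real analytic near $\theta^\circ$, with $0<f(\theta^\circ)<1$, and let*

$$
\gamma>\gamma_f(\theta^\circ),\qquad
\gamma_f(\theta)=\frac{\sum_j\theta_j(1-\theta_j)(\partial_jf(\theta))^2}{f(\theta)(1-f(\theta))}.
$$

*There are an integer $b$ and a neighborhood of $\theta^\circ$ on which a fast factory produces $b$ independent $f(\theta)$-coins at expected cost at most $\gamma b$.*

*Proof.* Choose $\gamma'\in(\gamma_f(\theta^\circ),\gamma)$ and write $\theta=\theta^\circ+t/\sqrt b$. Let $X$ consist of $\lceil\gamma'b\rceil$ inputs. Let $F_t$ be the law of the desired output $Y\in\{0,1\}^b$. Derivatives in $t$ are evaluated at $t=0$.

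Denote by $W,H_X$ the gradient and Hessian of the log-likelihood of $X$, and by $V,H_Y$ those of $Y$. Under $t=0$, as $b\to\infty$, the vectors $W$ and $V$ converge in law and in second moments to centered Gaussian vectors with covariances

$$
I_X=\gamma'\operatorname{diag}\Big(\frac1{\theta_j^\circ(1-\theta_j^\circ)}\Big),
\qquad
I_Y=\frac{\nabla f\,\nabla f^{\mathsf T}}{f(1-f)}(\theta^\circ).
$$

Moreover, $H_X\to-I_X$ and $H_Y\to-I_Y$ in $L^1$. By the Cauchy–Schwarz inequality, $I_X-I_Y$ is positive semidefinite.

Let $\xi$ be centered Gaussian with covariance $I_X-I_Y$, independent of $Y$. The laws of $W$ and $V+\xi$ have the same limit in quadratic Wasserstein distance. Hence $X$ can be coupled with $(Y,\xi)$ so that $\mathbb E|W-V-\xi|^2\to0$.

Use the conditional law of $Y$ given $X$ under this coupling as a channel. Let $G_t$ be its output law when the input has parameter $t$. Then $G_0=F_0$, and

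$$
\frac{\nabla G}{F_0}=\mathbb E[W\mid Y],\quad
\frac{\nabla^2G}{F_0}=\mathbb E[WW^{\mathsf T}+H_X\mid Y],\quad
\frac{\nabla F}{F_0}=V,\quad
\frac{\nabla^2F}{F_0}=VV^{\mathsf T}+H_Y .
$$

Since $\mathbb E[(V+\xi)(V+\xi)^{\mathsf T}\mid Y]=VV^{\mathsf T}+I_X-I_Y$, it follows that

$$
\mathbb E\Big|\frac{\nabla(G-F)}{F_0}\Big|^2+\mathbb E\Big\|\frac{\nabla^2(G-F)}{F_0}\Big\|\longrightarrow0. \tag{2}
$$

Fix $\eta\in(0,1)$ and put $E_t=F_t+\frac{1-\eta}{\eta}(F_t-G_t)$. For small $t$ this is a probability vector, because $E_0=F_0>0$. Sample it by proposing $y\sim F_0$ and accepting with probability $E_t(y)/(2F_0(y))$. The expected number of proposals is two.

Lemma 5 implements the finitely many acceptance coins on a common neighborhood of $\theta^\circ$. Passing from $t$ to $\theta$ multiplies squared gradients and Hessians by $b$. By (2), for all large $b$ the expected cost of sampling $E_t$ is therefore at most $C'b$, where $C'$ does not depend on $\eta$.

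Finally, $F_t=(1-\eta)G_t+\eta E_t$. Sampling this mixture has expected cost at most $\lceil\gamma'b\rceil+\eta C'b$. Choose $\eta$ small and then $b$ large. ∎

## Appendix C: Proof of Theorem 2

A *partial sampler* reads a fixed number of rounds and either fails or returns a point of $\mathcal M^T$. Its output has a subprobability law $\mu_p$.

Fix $p^\circ\in\mathcal P$ and $r>\rho(p^\circ)$, and put $n=\lfloor rT\rfloor$. Define $s'$, a probability vector $\beta=(\beta_0,\dots,\beta_K)$, and $R$ as follows.

| Regime of (1) | $s'$ | $\beta$ | $R$ |
|---|---|---|---|
| First | $s$ | $(1,0,\dots,0)$ | $R_F(p^\circ)$ |
| Second | $2s$ | $(1-\sum_k\alpha_k,\alpha_1,\dots,\alpha_K)$ | $R_C(p^\circ)$ |

In both regimes $s'>d$. By Lemma 3, $R_F(p^\circ)\le R<r$ and $R_D(p^\circ)<r$.

### A. A Partial Sampler near $p^\circ$

**Lemma 7.** *There are a neighborhood $\mathcal U$ of $p^\circ$ in $\mathcal P$ and partial samplers reading $n$ rounds such that, uniformly on $\mathcal U$,*

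$$
\mu_p(\mathcal M^T)\to1,\qquad\mu_p\le(1+o(1))\,S_p^{\otimes T}.
$$

*Proof.* Let $\varepsilon$ be the reciprocal of a large integer. The constants in $C$ and $O(\cdot)$ do not depend on $\varepsilon$, $T$ or $p$. Limits are taken as $T\to\infty$ with $\varepsilon$ fixed.

*Cells.* Put $\Delta=1/\lceil T^{2/(s'+d)}\rceil$. Then $T\Delta^{s'}\to0$, while $T\Delta^d$ grows like a positive power of $T$. Partition $\mathcal M$ into coarse cubes of side $\Delta$, and these into fine cubes of side $\varepsilon\Delta$. There are $m=(\varepsilon\Delta)^{-d}$ fine cells. For a fine cell $c$, let $q_k(c)=mP_k(c)$ and $\kappa_c=\sup_c\kappa$.

Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $\ell$ on each coarse cell. By scaling, within a coarse cell its kernel satisfies $|\Pi(y,x)|\le C\Delta^{-d}$ and $|\nabla_y\Pi(y,x)|\le C\Delta^{-d-1}$. Taylor's theorem then gives $\|\Pi p_k-p_k\|_\infty\le C\Delta^s$. For $y\in c$, define

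$$
a_k(y)=\frac{\Pi p_k(y)}{m\int_c\Pi p_k}=\frac{p_k(y)}{q_k(c)}\,e^{\omega_k(y)},
\qquad|\omega_k|\le C\Delta^s .
$$

Let $P_0$ be the uniform measure, and put $a_0=1$ and $\omega_0=0$.

*An ideal procedure.* Repeat the following trial independently.

1. Draw a fine cell $c$ with probability proportional to $\kappa_c$. Continue with probability $\varepsilon\prod_kq_k(c)^{\alpha_k}$.
2. Draw $j\sim\beta$, and then $y\sim P_j(\cdot\mid c)$.
3. Accept $y$ with probability $(1-\varepsilon)\Phi_j(y)\kappa(y)/\kappa_c$, where $\Phi_j=a_j^{-1}\prod_ka_k^{\alpha_k}$.

The subprobability density of the accepted point is

$$
\varepsilon(1-\varepsilon)\frac{m}{\sum_c\kappa_c}\,Z_p\,w_p(y)\sum_{j=0}^K\beta_j\exp\Big(\sum_{k=1}^K\alpha_k\omega_k(y)-\omega_j(y)\Big).
$$

The sum over $j$ is $1+O(\Delta^{s'})$. This is immediate in the first regime. In the second, its linear term vanishes because $\beta_k=\alpha_k$. Hence the law of the first $T$ accepted points is at most $\exp(CT\Delta^{s'})S_p^{\otimes T}$.

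Take $\mathcal U$ so small that $p_k/p_k^\circ$ and $Z_p/Z_{p^\circ}$ lie in $[1-\varepsilon,1+\varepsilon]$ on it. Since $\sum_c\kappa_c/m\to1$, a total of

$$
T'=\lceil(1+4\varepsilon)T/(\varepsilon Z_{p^\circ})\rceil
$$

trials produces at least $T$ acceptances with probability tending to one. These trials are now implemented, using one stream of rounds for steps 1 and 2 and an independent stream for step 3.

*Step 1.* Assign to the draws of each client the arrival times of an independent Poisson process of unit rate. The arrivals from client $k$ in cell $c$ form a Poisson process of rate $q_k(c)/m$, independently over $(k,c)$.

Divide time into slots of length $\varepsilon m$. The indicator that a slot contains such an arrival is a coin of mean $\theta_k=1-e^{-\varepsilon q_k(c)}$. The coin required in step 1 has mean

$$
f(\theta)=\varepsilon\prod_k\big(-\varepsilon^{-1}\log(1-\theta_k)\big)^{\alpha_k}.
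$$

Differentiation gives

$$
\gamma_f=\frac f{1-f}\sum_k\alpha_k^2\frac{e^{\varepsilon q_k}-1}{\varepsilon^2q_k^2}
=(1+O(\varepsilon))\Big(\prod_kq_k^{\alpha_k}\Big)\sum_k\frac{\alpha_k^2}{q_k}.
$$

Apply Lemma 6 with $\gamma=(1+\varepsilon)\gamma_f$ at each point $q$ of the compact set $p^\circ(\mathcal M)\subset(0,\infty)^K$. Choose a ball around $q$ on which the factory is valid and $\gamma_f$ varies by a factor of at most $1+\varepsilon$. Finitely many of the balls of half the radius cover $p^\circ(\mathcal M)$. After shrinking $\mathcal U$, for large $T$ each fine cell can thus be assigned one of finitely many factories that is valid for all $p\in\mathcal U$.

Run the assigned factory repeatedly on the slots of each cell, simultaneously in all cells. This supplies independent coins with the required means. Cell $c$ needs at most $(1+O(\varepsilon))T'\kappa_c/m$ of them. They are available by time

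$$
(1+O(\varepsilon))\,\varepsilon m\,\gamma_f\,\frac{T'\kappa_c}{m}\le(1+C\varepsilon)R_F(p^\circ)T .
$$

These bounds, and the counts in the next two steps, hold simultaneously with probability tending to one, uniformly on $\mathcal U$. Indeed, each count is binomial, Poisson, or a sum of costs of fast factories. Chernoff's inequality bounds each failure probability by $\exp(-c_\varepsilon T\Delta^d)$ with $c_\varepsilon>0$, and there are $O(m)=o(T)$ counts.

*Step 2.* For $j\ge1$, use the position of the next unused draw from client $j$ in $c$. These positions are independent with law $P_j(\cdot\mid c)$. They are independent of the arrival times and cell labels, and hence of the coins in step 1.

This is needed only in the second regime. There the number of positions required is at most $(1+C\varepsilon)\alpha_jTS_{p^\circ}(c)$, so they are available by time $(1+C\varepsilon)R_C(p^\circ)T$. Thus steps 1 and 2 together use at most $(1+C\varepsilon)RT$ rounds.

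*Step 3.* Put $\Pi_c(x)=m\int_c\Pi(y',x)\,\mathrm dy'$. For a constant $C_1\ge2$ and all $y\in c$,

$$
|\Pi_c(x)|\le C_1\Delta^{-d},\qquad|\Pi(y,x)-\Pi_c(x)|\le C_1\varepsilon\Delta^{-d}.
$$

A draw $X$ from client $k$ that falls in the coarse cell of $y$ can therefore be turned into a sign with either of the conditional means

$$
\Delta^d\,\frac{\Pi(y,X)-\Pi_c(X)}{C_1\varepsilon}
\qquad\text{or}\qquad
\Delta^d\,\frac{\Pi_c(X)}{C_1}.
$$

Call the unconditional means $u_k$ and $v_k$. Then $a_k(y)=1+\varepsilon u_k/v_k$, and $(u_k,v_k)\to(0,1/C_1)$ uniformly.

Regarded as a function of $(u,v)$, the quantity

$$
f_j=\tfrac12+\frac{1-\varepsilon}{2\varepsilon}(\Phi_j-1)
$$

is analytic and equals $1/2$ at this limit point. Its first two derivatives there are bounded independently of $\varepsilon$. For large $T$, Lemma 5 gives a fast factory for an $f_j$-coin that uses at most $C$ draws in the coarse cell on average.

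Return success with probability $1-2\varepsilon$, and otherwise flip this coin. The success probability is $(1-\varepsilon)\Phi_j$. The known factor $\kappa(y)/\kappa_c$ requires no input.

Each coarse cell needs at most $C\varepsilon T\Delta^d$ of the $f_j$-coins, and hence at most $C\varepsilon T\Delta^d$ draws from each client. Therefore $C\varepsilon T$ rounds supply all coarse cells at once.

*Truncation.* Choose $\varepsilon$ so that $(1+C\varepsilon)R+C\varepsilon<r$, and divide the $n$ rounds between the two streams accordingly. Declare failure if a stream runs out or if fewer than $T$ of the $T'$ trials are accepted. On success the output equals that of the ideal procedure. This proves both claims. ∎

### B. Domination on the Whole Class

**Lemma 8.** *There are an open neighborhood $\mathcal V$ of $p^\circ$ and partial samplers reading $n$ rounds such that $\mu_p(\mathcal M^T)\to1$ uniformly on $\mathcal V$, and*

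$$
\mu_p\le(1-1/T)\,S_p^{\otimes T}\qquad\text{for all }p\in\mathcal P. \tag{3}
$$

*Proof.* By equicontinuity and Pinsker's inequality, $D(p^\circ\|p)\ge D_0>0$ outside $\mathcal U$. Choose $r'\in(R_D(p^\circ),r)$, and then $\zeta\in(0,D_0)$ with

$$
(r'+1)\zeta\le(r'-R_D(p^\circ))D_0 .
$$

Let $X_{k,i}$ be the draw of client $k$ in round $i$. Modify the sampler of Lemma 7 so that it also fails unless, for all $p'\in\mathcal P$,

$$
\sum_{i\le n}\sum_k\log\frac{p_k^\circ}{p'_k}(X_{k,i})\ge n\big(D(p^\circ\|p')-\zeta\big),
\qquad
\sum_{i\le T}\log\frac{w_{p^\circ}}{w_{p'}}(Y_i)\le T\big(D(S_{p^\circ}\|S_{p'})+\zeta\big).
$$

The log-ratios form totally bounded families in the supremum norm. By Hoeffding's inequality on a finite net and the domination in Lemma 7, the added failure probability tends to zero uniformly on a small open neighborhood $\mathcal V\subset\mathcal U$ of $p^\circ$.

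For $p\in\mathcal U$, the bound $\mu_p\le(1+o(1))S_p^{\otimes T}$ is preserved. For $p\notin\mathcal U$, put $D=D(p^\circ\|p)$. The two tests give

$$
\mu_p\le e^{-n(D-\zeta)}\mu_{p^\circ}\le(1+o(1))\,e^{-n(D-\zeta)+T(R_D(p^\circ)D+\zeta)}S_p^{\otimes T}.
$$

For large $T$ one has $n\ge r'T$, so the exponent is nonpositive.

Discarding the output with a probability that tends to zero slowly enough now gives (3). For the finitely many remaining values of $T$, let the sampler always fail. ∎

### C. Completion to an Exact Sampler

**Lemma 9.** *Let $f:\mathcal P\to L^\infty(\mathcal M^T)$ be uniformly continuous. Suppose that each $f(p)$ is a probability density with $f(p)\ge c$, for a fixed $c>0$. Then $f(p)$ can be sampled from an almost surely finite number of rounds.*

*Proof.* Put $f_0=f$. Suppose that $f_i$ is uniformly continuous and that its values are probability densities bounded below by $c2^{-i}$. By (F1) and (F3), there is an integer $m_i$ such that $g_i(p)=\mathbb E_p[f_i(\hat p_{m_i})]$ satisfies

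$$
\sup_p\|g_i(p)-f_i(p)\|_\infty\le c2^{-i-1}.
$$

The map $g_i$ is Lipschitz, since it is a finite sum of fixed functions weighted by probabilities of events involving $m_i$ rounds. Hence $f_{i+1}=2f_i-g_i$ satisfies the induction hypothesis.

The $f_i$ are uniformly bounded and $f_i=(g_i+f_{i+1})/2$, so $f=\sum_{i\ge0}2^{-i-1}g_i$. Draw $i$ with probability $2^{-i-1}$, read $m_i$ rounds, and sample from $f_i(\hat p_{m_i})$. ∎

Identify the law $\mu_p$ of Lemma 8 with its density, which is uniformly bounded by (3). A change of measure gives

$$
\mu_p\le(1+C\|p-p'\|_\infty)^{nK}\mu_{p'},
$$

so $p\mapsto\mu_p$ is uniformly continuous in $L^\infty$. By (3), the residual

$$
f(p)=\frac{w_p^{\otimes T}-\mu_p}{1-\int\mu_p}
$$

satisfies the hypotheses of Lemma 9.

Run the partial sampler and, if it fails, sample the residual from fresh rounds. The result is an exact $T$-sampler with $\sup_{p\in\mathcal V}\mathbb P_p(N_T>rT)\to0$.

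### D. Removing the Dependence on $p^\circ$

For each rational $r$, the neighborhoods just constructed cover $\{p:\rho(p)<r\}$. Since $\mathcal P$ is a separable metric space, countably many of them suffice. Enumerate all the resulting pairs as $(\mathcal V_i,r_i)$. Choose $I_T\to\infty$ so slowly that

$$
\max_{i\le I_T}\ \sup_{p\in\mathcal V_i}\mathbb P_p\big(N_T^{(i)}>r_iT\big)\to0 .
$$

Use $\lceil\sqrt T\rceil$ preliminary rounds to compute the estimator in (F3). Among the indices $i\le I_T$ for which $\mathcal V_i$ contains the closed ball in $\mathcal P$ of radius $\zeta_{\lceil\sqrt T\rceil}$ around the estimate, select one with the smallest $r_i$. If there is none, select $i=1$. Run the selected sampler on fresh rounds. The output is exact for every selection.

Given $p$ and $r>\rho(p)$, some index $i$ has $p\in\mathcal V_i$ and $r_i<r$. With probability tending to one, this index is eligible and every eligible neighborhood contains $p$. Hence $\mathbb P_p(N_T\le rT)\to1$. ∎

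## Appendix D: Proof of Theorem 3

Fix $p$ and $r$, put $n=\lfloor rT\rfloor$, and let $X$ denote the first $n$ rounds. For $p'\in\mathcal P$, define

$$
L_{p'}(X)=\prod_{i\le n}\prod_k\frac{p'_k}{p_k}(X_{k,i}),
\qquad
\Lambda_{p'}(Y)=\prod_{i\le T}\frac{w_{p'}}{w_p}(Y_i).
$$

Exactness at $p'$ implies that, for every measurable $\psi\ge0$,

$$
\mathbb E_p\big[\mathbf 1_{\{N_T\le n\}}L_{p'}(X)\psi(Y)\big]\le\int\psi\,\Lambda_{p'}\,\mathrm dS_p^{\otimes T}.
$$

Let $\pi(p'\mid y)$ be any probability kernel from $\mathcal M^T$ to a finite subset of $\mathcal P$. Taking $\psi=\pi(p'\mid\cdot)/\Lambda_{p'}$ and summing over $p'$ gives

$$
\mathbb E_p\big[\mathbf 1_{\{N_T\le n\}}\Gamma\big]\le1,
\qquad
\Gamma=\sum_{p'}\pi(p'\mid Y)\frac{L_{p'}(X)}{\Lambda_{p'}(Y)}.
$$

Consequently, if $\Gamma\ge e^{b_T}$ with probability tending to one, then

$$
\mathbb P_p(N_T\le rT)\le e^{-b_T}+o(1). \tag{4}
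$$

### A. The Case $s>d$

Since $r<R_D(p)$, some $p'$ satisfies $D(S_p\|S_{p'})>rD(p\|p')$. Let $\pi$ select this $p'$. The law of large numbers, applied separately to the inputs and the outputs, gives

$$
T^{-1}\log\Gamma\to D(S_p\|S_{p'})-rD(p\|p')>0
$$

in probability. By (4), $\mathbb P_p(N_T\le rT)\to0$.

### B. Perturbations at the Outputs

Fix a small $\varepsilon>0$. Below, the positive constants $C$ and $c_1$ may depend on $p$, $r$ and $\alpha$, but not on $\varepsilon$ or $T$.

Partition $\mathcal M$ into $m=\lceil(T/\varepsilon)^{1/d}\rceil^d$ equal cubes. Choose a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$ that equals one on a set of volume at least $1-\varepsilon$. Let $\varphi_c$ be its rescaled copy on cell $c$, and call $\{\varphi_c=1\}$ the *core* of $c$.

For vectors $\sigma_c\in\{-1,0,1\}^K$, put

$$
u=\delta\sum_c\sigma_c\varphi_c,\qquad\delta=c_0m^{-s/d},\qquad p'_k\propto p_ke^{u_k}.
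$$

For a sufficiently small $c_0=c_0(p,\varepsilon)>0$, all these tuples lie in $\mathcal P$, by (F2).

Suppose that at most $T$ of the $\sigma_c$ are nonzero. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and Jensen's inequality give, respectively,

$$
\log\int e^{u_k}p_k\le\int u_kp_k+C\varepsilon\delta^2,
\qquad
\log\int e^{\langle\alpha,u\rangle}w_p\ge\int\langle\alpha,u\rangle w_p .
$$

Therefore

$$
\log\frac{L_{p'}(X)}{\Lambda_{p'}(Y)}\ge\delta\sum_c\langle\sigma_c,\xi_c\rangle-C\varepsilon\delta^2T, \tag{5}
$$

where $\nu_{c,k}=\sum_{i\le n}\varphi_c(X_{k,i})$ and

$$
\xi_{c,k}=\nu_{c,k}-\alpha_k\sum_{i\le T}\varphi_c(Y_i)-n\int\varphi_cp_k+T\alpha_k\int\varphi_cw_p .
$$

Call an input *regular* if it lies in a core and its cell contains no other input from any client. Call an output regular if it lies in a core and its cell contains no other output.

The inputs are independent with bounded densities, and so are the outputs. The expected number of irregular points of either kind is thus at most $C(\varepsilon T+T^2/m)\le C\varepsilon T$. Moving one point changes this number by at most three, so its variance is $O(T)$ by the Efron–Stein inequality. With probability tending to one, both numbers are at most $C\varepsilon T$.

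Let $\mathcal C$ be the set of cells containing a regular output. It depends only on $Y$. On the event just described,

$$
(1-C\varepsilon)T\le|\mathcal C|\le T,
\qquad
\xi_c=\nu_c-\alpha+O(\varepsilon)\quad\text{for }c\in\mathcal C .
$$

In what follows, $\sigma_c=0$ outside $\mathcal C$.

### C. The Case $d/2<s\le d$

Since $r<\rho(p)$, one of three situations occurs.

1. **Some $\alpha_k$ is negative.** Take $\sigma_c=\mathbf e_k$ on $\mathcal C$. Then
$$\sum_c\langle\sigma_c,\xi_c\rangle\ge(|\alpha_k|-C\varepsilon)T .$$

2. **The coefficients satisfy $\sum_k\alpha_k>1$.** Take $\sigma_c=-(1,\dots,1)$ on $\mathcal C$. Each cell contains at most one regular input, so $\sum_{c\in\mathcal C}\sum_k\nu_{c,k}\le|\mathcal C|+C\varepsilon T$. Hence
$$\sum_c\langle\sigma_c,\xi_c\rangle\ge\Big(\sum_k\alpha_k-1-C\varepsilon\Big)T .$$

3. **The vector $\alpha$ is subconvex and $r<R_C(p)$.** By continuity, there are $k$ and a cube $A$ with $\alpha_kS_p(A)>rP_k(A)$. Take $\sigma_c=-\mathbf e_k$ on the cells of $\mathcal C$ contained in $A$, and zero elsewhere. With probability tending to one, there are at least $(S_p(A)-C\varepsilon)T$ such cells, and client $k$ has at most $(rP_k(A)+\varepsilon)T$ inputs in $A$. Hence
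$$\sum_c\langle\sigma_c,\xi_c\rangle\ge\big(\alpha_kS_p(A)-rP_k(A)-C\varepsilon\big)T .$$

In each situation, fix $\varepsilon$ small enough that the coefficient of $T$ is positive. Since $\delta\to0$, inequality (5) gives (4) with

$$
b_T=c_1\delta T\asymp T^{1-s/d}.
$$

This diverges if $s<d$, and is bounded away from zero if $s=d$.

### D. The Case $s\le d/2$

Let $\pi$ choose independent fair signs $\sigma_{c,k}$ for $c\in\mathcal C$. Averaging the exponential of (5) gives

$$
\Gamma\ge e^{-C\varepsilon\delta^2T}\prod_{c\in\mathcal C}\prod_k\cosh(\delta\xi_{c,k}).
$$

At least $(1-C\varepsilon)T$ cells of $\mathcal C$ contain no irregular input. For each of them, $\nu_c\in\{0,\mathbf e_1,\dots,\mathbf e_K\}$.

By the standing assumption, $\alpha$ does not belong to this set. Let $a>0$ be its distance from the set in the maximum norm. For small $\varepsilon$, each of these cells has a coordinate with $|\xi_{c,k}|\ge a/2$. Since $\log\cosh x\ge x^2/4$ for $|x|\le1$, for large $T$ it follows that

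$$
\log\Gamma\ge\Big(\frac{a^2}{16}-C\varepsilon\Big)\delta^2T .
$$

For $\varepsilon$ small enough, (4) therefore holds with

$$
b_T=c_1\delta^2T\asymp T^{1-2s/d}.
$$

This diverges if $s<d/2$, and is bounded away from zero if $s=d/2$. ∎
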